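# SHARP RANK THRESHOLDS FOR PARAMETER-SPACE SYMMETRY IN LOW-RANK ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When LoRA updates both the query and key projections, or both the value and output projections, different weight updates can compute the same attention function. We determine the ranks at which this happens generically. For width $d$, $n\ge4$ heads, and any invertible pretrained projections, the changes of basis inside the LoRA factors form a maximal symmetry group if and only if
$$(d-r_Q)^2+(d-r_K)^2>d^2/n\quad\text{and}\quad(d-r_V)^2+(d-r_O)^2>d^2/n.$$
With rotary positional encoding, the first right-hand side becomes $d$. We also settle the cases of one, two, and three heads, where this parameter count can give the wrong answer, and compute the dimension of the additional redundancy at all ranks.

## 1 INTRODUCTION

Before two fine-tuned models are interpolated or merged, one should know which differences between their parameters affect the function. Low-rank adaptation of attention has two possible sources of redundancy. Each update can be refactored, and each head admits changes of basis that cancel between two projections. The second kind usually increases the rank of an update, so whether it survives depends on the adaptation ranks.

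**Symmetry in Fine-Tuning.** LoRA (Hu et al., 2021) trains an update $BA$ of rank at most $r$. The $\mathrm{GL}(r)$ ambiguity of this product is well understood (Putterman et al., 2024; Li et al., 2026). The closest work to ours is Anonymous (2026), whose Theorem 3.1 shows that it is generically the only ambiguity when queries and values are adapted and keys and outputs are frozen. That paper observes that joint adaptation can produce further equivalences and restricts its theorem accordingly.

**Symmetry of Attention.** For unconstrained weights, Tran et al. (2025) show that generic equivalent attention layers differ by a head permutation and changes of basis within heads. Tran et al. (2026) treat rotary encodings, and Konda (2026) treats entire LLaMA-style decoders. These theorems describe the set of equivalent weights. They do not determine how that set meets the weights reachable by low-rank updates of a given model.

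**Rank Thresholds.** In factor analysis, a symmetric low-rank matrix is observed up to its diagonal. It is generically identifiable below the bound of Ledermann (1937), both locally (Shapiro, 1985) and globally (Bekker & ten Berge, 1997). Generic completion of nonsymmetric matrices is studied by Bernstein et al. (2020). We take from this literature the tangent-space test and the strategy of counting competing solutions. Our subspace counts are also in the spirit of Schofield (1992). The problem here involves two nonsymmetric matrices with a common unknown block-diagonal part and an unknown block permutation.

**Contribution.** We extend the maximality theorem of Anonymous (2026) from one placement of LoRA to a necessary and sufficient condition for every placement and every choice of ranks, including full fine-tuning of some projections. The result is global, holds over the reals, and decides the boundary cases. Section 2 fixes notation, Section 3 gives the classification, and Section 4 derives its consequence for deep decoders. Appendix A contains the proofs.

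## 2 PRELIMINARIES

**Multihead attention.** Let $d=nd_h$. For $T\in\{Q,K,V,O\}$, write $T=[T_1\mid\cdots\mid T_n]\in\mathbb R^{d\times d}$, with $T_i\in\mathbb R^{d\times d_h}$. Given an orthogonal $R\in\mathbb R^{d_h\times d_h}$ and an input $\mathbf x\in\mathbb R^{L\times d}$ with rows $x_u$, set
$$\mathrm{MHA}(\mathbf x;Q,K,V,O)=\sum_{i=1}^n\mathrm{softmax}\Big(\big[x_uQ_iR^{u-v}K_i^\top x_v^\top\big]_{u,v}\Big)\,\mathbf xV_iO_i^\top .$$
Standard attention has $R=I$. Rotary positional encoding (RoPE; Su et al., 2024) uses planar rotations through distinct angles in $(0,1]$, so its $R$ has distinct eigenvalues. We call $R$ *admissible* if $n\ge4$, or $R=I$, or $R$ has distinct eigenvalues. Standard attention and RoPE are therefore always admissible.

**Head transformations.** Let $\mathcal L_R$ be the algebra of real block-diagonal matrices with $n$ blocks of size $d_h$, each commuting with $R$. Let $P$ be a permutation matrix that permutes the head blocks. The attention function is unchanged by
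$$(Q,K,V,O)\mapsto\big(QM,\;KM^{-\top},\;VM',\;O(M')^{-\top}\big),\qquad M\in\mathcal L_RP,\quad M'\in\mathcal L_IP,\tag{1}$$
whenever $M$ and $M'$ are invertible. We associate $\mathcal L_R$ with the pair $(Q,K)$ and $\mathcal L_I$ with the pair $(V,O)$.

After diagonalizing $R$, the complexification of $\mathcal L_R$ consists of all block-diagonal matrices with certain block sizes $m_1,\dots,m_N$. These sizes are the eigenvalue multiplicities of $R$, each repeated $n$ times. Put $\kappa=\dim\mathcal L_R=\sum_im_i^2$. Then
$$(N,\kappa)=(n,\,d^2/n)\ \text{ for }R=I,\qquad (N,\kappa)=(d,\,d)\ \text{ for RoPE}.$$
For admissible $R$, either $N\ge4$ and the largest size occurs at least four times, or $N\le3$ and all sizes equal $m=d/N$.

**Parameter-space symmetry.** We use the framework of Anonymous (2026). Parameters are *equivalent* if their outputs agree on all inputs of all lengths. *Generic* means outside a proper algebraic subset. A function-preserving group is *maximal* if, for some proper real algebraic subset $\mathcal E$, any two equivalent parameters outside $\mathcal E$ lie in one orbit. We write $t_+=\max(t,0)$.

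## 3 LOW-RANK ADAPTATION OF ALL FOUR PROJECTIONS

**Formulation in MHA.** For each $T\in\{Q,K,V,O\}$, fix a pretrained matrix $T^0$, a scale $\gamma_T\ne0$, and a rank $0\le r_T\le d$. Set
$$T(\theta)=T^0+\gamma_TB_TA_T,\qquad A_T\in\mathbb R^{r_T\times d},\quad B_T\in\mathbb R^{d\times r_T}.$$
Let $\Theta$ be the space of all $\theta=(A_T,B_T)_T$, and let $f(\cdot;\theta)$ be the resulting attention function. Rank $0$ freezes a projection, and rank $d$ allows every update. Call $\theta$ *regular* if all its factors have full rank and all four $T(\theta)$ are invertible.

**Group action and symmetry characterization.** The group $G=\prod_T\mathrm{GL}(r_T)$ acts by $(A_T,B_T)\mapsto(G_TA_T,B_TG_T^{-1})$ and fixes every adapted matrix.

For either pair, $(Q,K)$ or $(V,O)$, order its ranks as $r_1\le r_2$ and put $c_j=d-r_j$. Using the values $N,\kappa,m$ of that pair, define its *excess* $\Delta$ and the term *subcritical* by Table 1.

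Table 1: The excess of a pair of projections.

| Row | Case | Excess $\Delta$ | Subcritical when |
|---|---|---|---|
| 1 | $N\ge4$ | $\kappa-c_1^2-c_2^2$ | $\Delta<0$ |
| 2 | $N\in\{2,3\}$, $c_1\le d/2$ | $\kappa-c_1^2-c_2^2$ | $\Delta<0$ |
| 3 | $N\in\{2,3\}$, $c_1>d/2$ | $\binom N2(2m-c_1)_+^2-c_2^2$ | $\Delta<0$ or $c_1\ge2m$ |
| 4 | $N=1$ | $d^2-c_1^2-c_2^2+(c_1+c_2-d)_+^2$ | $c_1=d$ |

**Theorem 3.1 (Parameter-space symmetry of LoRA at all ranks).** *Let $Q^0,K^0,V^0,O^0$ be invertible and let $R$ be admissible. Then $G$ is maximal if and only if both pairs are subcritical. More precisely:*

1. *If both pairs are subcritical, then for generic $\theta$ and every $\bar\theta\in\Theta$,*
$$f(\cdot;\theta)=f(\cdot;\bar\theta)\quad\text{iff}\quad\bar\theta=g\theta\ \text{ for a unique }g\in G.\tag{2}$$
2. *Otherwise, the complement of every proper real algebraic subset of $\Theta$ contains two equivalent parameters with different adapted matrices.*
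3. *At all ranks, the parameters equivalent to a generic $\theta$ form, near $\theta$, a manifold of dimension*
$$\sum_Tr_T^2+(\Delta_{QK})_++(\Delta_{VO})_+.$$

For $n\ge4$, the criterion is the pair of inequalities in the abstract. A common rank $r$ on all four projections then gives a maximal group exactly when
$$r<d\Big(1-\frac1{\sqrt{2n}}\Big),$$
with or without RoPE. For standard attention with $d=768$ and $n=12$, this means $r\le611$. At $r=612$, there are $960$ additional dimensions of redundancy.

Few heads behave differently. Consider standard attention. With one head, adapting both members of a pair always destroys maximality. With two heads, a jointly adapted pair is subcritical exactly when $r_1+r_2<d$. With three heads, $d=12$, and ranks $(5,12)$, there are $49$ constraints on $48$ unknowns, yet three dimensions of redundancy remain.

A pair with a frozen member is always subcritical. Taking $r_K=r_O=0$ thus recovers the maximality statement of Anonymous (2026) under our hypotheses. That special case does not need admissibility or invertibility of $Q^0,V^0$, and it has an explicit exceptional set. An explicit condition is also available for joint adaptation at small query and value ranks.

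**Proposition 3.2 (An explicit condition).** *Let $n\ge3$, $r_Q\le d_h$, and $2r_V<d_h$, with $r_K$, $r_O$, and the orthogonal matrix $R$ arbitrary. Let $\theta$ be regular. Suppose that, for $T\in\{Q,V\}$, every off-diagonal $d_h\times d_h$ block of $T(\theta)^{-1}B_TA_T$ has rank $r_T$. Then (2) holds for every $\bar\theta$.*

Both results remain true with a causal mask, because the identification step uses only the last output row.

## 4 DEEP DECODERS

**Formulation.** Consider the decoders of Konda (2026), with pre-norm RMSNorm ($\varepsilon>0$, gains absorbed into the weights), skip connections, causal RoPE attention, and SwiGLU layers. Take an untied unembedding, a vocabulary of size at least $d$, and $n\ge4$ heads of dimension $d/n$, each with its own keys and values. Two decoders are equivalent if their logits agree on all sequences of soft tokens, that is, real linear combinations of token embeddings.

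We use the following case of Konda (2026, Theorem 4.1). There is a proper algebraic set $\mathcal X$ of decoder weights such that any decoder outside $\mathcal X$ has an embedding of rank $d$, and every equivalent decoder of the same shape is obtained from it by:

- one orthogonal change of basis of the residual stream, which multiplies the embedding;
- rescalings and permutations of feed-forward neurons;
- a transformation (1) in each attention layer.

**Symmetry characterization.** Apply LoRA with ranks $r_{T,\ell}$ to the attention projections in layer $\ell$, and freeze everything else.

**Corollary 4.1 (LoRA in deep decoders).** *Suppose the pretrained decoder lies outside $\mathcal X$ and has invertible attention projections. Then $\prod_{\ell,T}\mathrm{GL}(r_{T,\ell})$ is maximal for the whole decoder if and only if every layer satisfies*
$$(d-r_{Q,\ell})^2+(d-r_{K,\ell})^2>d,\qquad(d-r_{V,\ell})^2+(d-r_{O,\ell})^2>d^2/n.$$

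This is the only result of ours that depends on Konda's theorem.

## 5 CONCLUSION

We determined the placements and ranks for which refactoring the updates accounts for all generic redundancy of LoRA in multihead attention. With at least four heads, a common rank must exceed $0.64d$ before any further generic redundancy appears. Below the threshold, aligning each factor pair separately overlooks no generic symmetry that couples different projections. We have not classified grouped-query attention, or non-admissible rotary matrices with at most three heads.

## A APPENDIX

### A.1 Reduction to a matrix problem

The first lemma is a version of the theorems of Tran et al. (2025; 2026). We include a proof because we need arbitrary orthogonal $R$ and no assumption on the second module. Padding with zero tokens is an idea from Anonymous (2026, Appendix A.2).

**Lemma A.1 (Equivalent attention weights).** *If $Q,K,V,O$ are invertible, every module of the same shape with the same function is obtained by (1).*

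*Proof.* Take $\ell$ zero rows followed by $x_2,x_1,x_0$. The last output row is $\sum_i\nu_i/(z_i+\ell)$, where
$$z_i=\sum_{t=0}^2e^{x_0Q_iR^tK_i^\top x_t^\top},\qquad \nu_i=\sum_{t=0}^2e^{x_0Q_iR^tK_i^\top x_t^\top}x_tV_iO_i^\top.$$
Setting $x_1$, $x_2$, or both to zero shows that the function $z_i$ determines $Q_iR^tK_i^\top$ for $t=1,2$. Setting $x_0=0$ shows that $\nu_i$ determines $V_iO_i^\top\neq0$. The matrices $Q_iRK_i^\top$ have distinct column spaces. By analyticity, on a dense set of inputs the $z_i$ are distinct and the $\nu_i$ are nonzero.

Equality with a barred module for all $\ell\ge0$ is an identity of rational functions of $\ell$. On that dense set, the unbarred side has $n$ distinct poles. Comparing poles and residues shows that the pairs $(\bar z_i,\bar\nu_i)$ are a permutation of the pairs $(z_i,\nu_i)$. Each permutation is valid on a closed set, and these finitely many sets cover the input space. One has an interior point, so by analyticity that permutation is valid everywhere.

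Suppose it matches barred head $i$ with head $j$. Equality of the rank-$d_h$ products gives $\bar Q_i=Q_jM_i$ and $\bar K_i^\top=J_iK_j^\top$, with $M_iR^tJ_i=R^t$ for $t=1,2$. Therefore
$$M_iRM_i^{-1}=(M_iR^2J_i)(M_iRJ_i)^{-1}=R,$$
and hence $J_i=M_i^{-1}$. Likewise, $\bar V_i\bar O_i^\top=V_jO_j^\top$ gives $\bar V_i=V_jM_i'$ and $\bar O_i=O_j(M_i')^{-\top}$. ∎

Let $\Sigma_r$ be the manifold of $d\times d$ matrices of rank $r$. It has dimension $d^2-(d-r)^2$. Over $\mathbb C$ it is irreducible, and its real points are Zariski dense because it is parameterized by products $BA$. A statement about generic complex points therefore holds at generic real points.

For regular $\theta$, abbreviate $T(\theta)$ to $T$ and define
$$E_Q=I-Q^{-1}Q^0,\qquad E_K=I-K^\top(K^0)^{-\top}.$$
Define $E_V$ and $E_O$ in the same way, respectively. For $D=M-I$,
$$QM-Q^0=Q(E_Q+D),\qquad(KM^{-\top}-K^0)^\top=-M^{-1}(E_K+D)(K^0)^\top.\tag{3}$$
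Thus (1) respects the two rank constraints of a pair exactly when
$$\operatorname{rank}(E_j+D)\le r_j\qquad(j=1,2).\tag{4}$$
We also use two observations about these coordinates.

- Transformation (1) multiplies both $I-E_Q$ and $I-E_K$ on the left by $M^{-1}$.
- The map from regular factors to $E_T$ is a rational submersion onto $\{E\in\Sigma_{r_T}:I-E\text{ invertible}\}$. Indeed, it is the multiplication of full-rank factors followed by a diffeomorphism. Its fibers are the $\mathrm{GL}(r_T)$ orbits, on which the action is free.

Through Appendix A.4, we fix one pair and write $\mathcal L$ for its algebra. Define
$$\mathcal M=\mathcal L\times\Sigma_{r_1}\times\Sigma_{r_2},\qquad\Phi(M,E_1,E_2)=(M-E_1,\,M-E_2).$$

### A.2 Counting the solutions

This subsection works over $\mathbb C$. Since similarity preserves rank, we may take $\mathcal L$ to be the full block-diagonal algebra with sizes $m_1,\dots,m_N$. For $k\ge1$ and real $c\ge0$, put
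$$\varphi_k(c)=c^2-(c-k/2)_+^2 .$$
This equals $c^2$ for $c\le k/2$ and $ck-k^2/4$ otherwise. It is strictly increasing in $c$, while $\varphi_k(c)/c^2=1-(1-k/(2c))_+^2$ is nonincreasing for $c>0$. Consequently,
$$\varphi_k(c_1)+\varphi_k(c_2)\ge\varphi_k\Big(\sqrt{c_1^2+c_2^2}\Big),\qquad
\varphi_k(u)-\varphi_k(v)\ \begin{cases}<0,&u<v,\\ \le u^2-v^2,&u\ge v.\end{cases}\tag{5}$$

**Lemma A.2 (A fixed perturbation).** *Let $D$ have rank $k\ge1$ and let $c=d-r$. The set $\{E\in\Sigma_r:\operatorname{rank}(E+D)\le r\}$ has codimension at least $\varphi_k(c)$ in $\Sigma_r$.*

*Proof.* Put $W=\ker E$ and choose a $c$-dimensional subspace $W'\subseteq\ker(E+D)$. Their intersection lies in $\ker D$. Denote its dimension by $t$.

Choosing the intersection takes $t(d-k-t)$ parameters. Extending it to $W$ and $W'$ takes at most $2(c-t)(d-c)$. The map $E$ is zero on $W$ and equals $-D$ on $W'$, which leaves $d(d-2c+t)$ parameters. The total is
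$$d^2-2c^2+t(2c-k-t)\le d^2-2c^2+(c-k/2)_+^2 .$$
Subtract this from $\dim\Sigma_r=d^2-c^2$. ∎

Row 3 of Table 1 needs a finer count. For $E\in\Sigma_r$, let $X,X'\in\mathbb C^{d\times c}$ have columns spanning $\ker E$ and $\ker E^\top$. Suppose $N\in\{2,3\}$ and $c>d/2$, and put
$$a=(2m-c)_+,\qquad e=\tbinom N2a^2 .$$
Split $X$ and $X'$ into $m\times c$ blocks $X_i$ and $X_i'$, with row spaces $H_i$ and $H_i'$. For generic $E$:

- every $X_i$ has rank $m$;
- $H_{ij}=H_i\cap H_j$ has dimension $a$ for $i\ne j$;
- when $N=3$, $H_1\cap H_2\cap H_3=0$, because $3m<2c$.

The same statements hold for the primed spaces.

**Lemma A.3 (Two or three blocks).** *For such $E$, the matrices $D\in\mathcal L$ of rank $k\ge1$ with $\operatorname{rank}(E+D)\le r$ form a set of dimension at most $\varphi_k(\sqrt e)$. This set is empty if $a=0$.*

*Proof.* Let block $D_i$ have rank $k_i$. Choose bases of its column and row spaces and write $D_i=U_iZ_i^{-1}W_i$, with $Z_i\in\mathrm{GL}(k_i)$. Let $U,Z,W$ be the corresponding block-diagonal matrices.

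Let $S_i\subseteq H_i$ and $S_i'\subseteq H_i'$ be the row spaces of $W_iX_i$ and $U_i^\top X_i'$. They have dimension $k_i$ and determine the row and column spaces of $D_i$. Put $S=\sum_iS_i$ and $S'=\sum_iS_i'$, of dimensions $s$ and $s'$.

*Step 1: the subspaces.* We claim that $k\le2s$, and that equality implies
$$S=\bigoplus_{i<j}S_{ij},\qquad S_i=\bigoplus_{j\ne i}S_{ij},\qquad\text{where }S_{ij}=S_i\cap S_j.\tag{6}$$
For $N=2$, this follows from $k_i\le s$. For $N=3$, the map $S\to\bigoplus_iS/S_i$ is injective, so $s\le3s-k$. In the case of equality it is an isomorphism that identifies $S_i$ with the kernel of the $i$th projection. This gives (6). The same claim holds for $S'$.

*Step 2: the rank.* We use block elimination as in Marsaglia & Styan (1974). Bringing $E$ to the form $\operatorname{diag}(I_r,0)$ and eliminating $I_r$ gives
$$k+\operatorname{rank}(E+D)=\operatorname{rank}\begin{bmatrix}E&U\\W&-Z\end{bmatrix}=r+\operatorname{rank}\begin{bmatrix}0&X'^\top U\\WX&-Z-C\end{bmatrix},$$
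where $C$ does not depend on $Z$. Let $\mathcal K$ be the left kernel of $WX$ and $\mathcal K'$ the kernel of $X'^\top U$. Eliminating these two blocks, whose ranks are $s$ and $s'$, yields
$$\operatorname{rank}(E+D)=r+(s+s'-k)+\operatorname{rank}\big((Z+C)|_{\mathcal K\times\mathcal K'}\big),$$
where the last matrix is viewed as a bilinear form. By Step 1, $\operatorname{rank}(E+D)\le r$ forces $s=s'=k/2$ and forces this form to vanish. In particular, (6) holds for both families, and
$$p_{ij}:=\dim S_{ij}=\dim S_{ij}'=k_i+k_j-k/2,\qquad\sum_{i<j}p_{ij}=k/2 .$$
Since $p_{ij}\le a$, this is impossible when $a=0$.

*Step 3: the count.* Fix the $p_{ij}$. Choosing $S_{ij}\subseteq H_{ij}$ and $S_{ij}'\subseteq H_{ij}'$ takes $\sum2p_{ij}(a-p_{ij})$ parameters. For each choice, fix $U$ and $W$, and regard $Z_i$ as a bilinear form on $S_i\times S_i'$.

The space $\mathcal K$ is the kernel of the sum map $\bigoplus_iS_i\to S$. It is thus the direct sum of copies of the $S_{ij}$, embedded in $S_i\oplus S_j$ by $u\mapsto(u,-u)$. The same description applies to $\mathcal K'$. Hence $Z$ vanishes on $\mathcal K\times\mathcal K'$ exactly when

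- $Z_i$ vanishes on $S_{ij}\times S_{il}'$ for distinct $i,j,l$, and
- $Z_i=-Z_j$ on $S_{ij}\times S_{ij}'$.

These equations have a solution space of dimension $\sum p_{ij}^2$. The inhomogeneous equations from Step 2 have a solution set of at most that dimension. Altogether the dimension is at most
$$\sum_{i<j}p_{ij}(2a-p_{ij})=e-\sum_{i<j}(a-p_{ij})^2\le e-(\sqrt e-k/2)_+^2,$$
by the triangle inequality and $\sum p_{ij}=k/2$. ∎

**Proposition A.4 (Generic solutions).** *For generic $(E_1,E_2)$, the kernel of $d\Phi$ has dimension $\Delta_+$. If the pair is subcritical, then $D=0$ is the only solution of (4) in $\mathcal L$.*

*Proof.* Let $\mathcal F_k$ be the set of solutions of rank $k\ge1$. We use the fiber-dimension theorem in the following form. If a constructible set of dimension at most $\dim\mathcal B+b$ maps to an irreducible variety $\mathcal B$, its fiber over a generic point has dimension at most $b$, and is empty if $b<0$. We apply it to the triples $(D,E_1,E_2)$ satisfying (4), with $\mathcal B=\Sigma_{r_1}\times\Sigma_{r_2}$.

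The elements of $\mathcal L$ with block ranks $k_i$, where $\sum k_i=k$, form a set of dimension $\kappa-\sum(m_i-k_i)^2$.

*Row 1.* The largest block occurs at least four times, so $m_i\le\sqrt\kappa/2$. By Cauchy–Schwarz,
$$\sqrt\kappa\,\Big(\sum_i(m_i-k_i)^2\Big)^{1/2}\ge\sum_im_i(m_i-k_i)\ge\kappa-k\sqrt\kappa/2 .$$
The rank-$k$ elements therefore have dimension at most $\varphi_k(\sqrt\kappa)$. Lemma A.2 and (5) give
$$\dim\mathcal F_k\le\varphi_k(\sqrt\kappa)-\varphi_k\Big(\sqrt{c_1^2+c_2^2}\Big).$$

*Row 2.* Put $\omega=1-(1-k/d)^2\in(0,1]$. The rank-$k$ elements have dimension at most $\kappa-(d-k)^2/N=\omega\kappa$. Since $c_j\le d/2$, we have $\varphi_k(c_j)\ge\omega c_j^2$. Hence $\dim\mathcal F_k\le\omega\Delta$.

*Row 3.* Restrict to generic $E_1$, apply Lemma A.3 to it, and apply Lemma A.2 to $E_2$. This gives $\dim\mathcal F_k\le\varphi_k(\sqrt e)-\varphi_k(c_2)$, and $\mathcal F_k=\varnothing$ if $c_1\ge2m$.

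These bounds and (5) show that in rows 1–3 the solution set has dimension at most $\Delta_+$, and equals $\{0\}$ for a subcritical pair.

Let $\delta$ be the generic nullity of $d\Phi$. A fiber of $\Phi$ embeds in the solution set, so the constant-rank theorem gives $\delta\le\Delta_+$. For the reverse inequality, recall that the tangent space of $\Sigma_r$ at $E$ is $\{D:D(\ker E)\subseteq\operatorname{im}E\}$. Thus
$$\ker d\Phi\cong\{D\in\mathcal L:\ D(\ker E_j)\subseteq\operatorname{im}E_j\text{ for }j=1,2\}.\tag{7}$$
Condition $j$ consists of $c_j^2$ linear equations. This proves $\delta\ge\Delta_+$ in rows 1 and 2.

In row 3, use the notation of Lemma A.3 for $E_1$. The map $D_i\mapsto X_i'^\top D_iX_i$ is a bijection onto $H_i'\otimes H_i$. Choose $\tau_{ij}\in H_{ij}'\otimes H_{ij}$ for $i<j$, put $\tau_{ji}=-\tau_{ij}$, and let $D_i$ correspond to $\sum_{j\ne i}\tau_{ij}$. Then $X'^\top DX=0$. Moreover, $D$ determines the $\tau_{ij}$, since $H_{ij}\cap H_{il}=0$ for distinct $i,j,l$. The first condition of (7) thus leaves at least $e$ dimensions, and $\delta\ge(e-c_2^2)_+$.

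*Row 4.* Here $\mathcal L$ contains every matrix, so the closure of the image of $\Phi$ is
$$\{(F_1,F_2):\operatorname{rank}(F_1-F_2)\le r_1+r_2\},\quad\text{of dimension }2d^2-(c_1+c_2-d)_+^2 .\tag{8}$$
Subtracting from $\dim\mathcal M=3d^2-c_1^2-c_2^2$ gives $\delta=\Delta$. A subcritical pair has $r_1=0$, which forces $D=0$. ∎

### A.3 Excluding head permutations

**Lemma A.5.** *Suppose the pair has algebra $\mathcal L=\mathcal L_I$ and is subcritical. Let $P\ne I$ be a head permutation. For generic $(E_1,E_2)$, no $M\in\mathcal LP$ satisfies (4) with $D=M-I$.*

*Proof.* Here $N=n\ge2$ and $\kappa\le d^2/2$. We first note that
$$c_1^2+c_2^2>\kappa.\tag{9}$$
This is immediate in rows 1 and 2, and in row 3 when $c_1\ge2m$. In the rest of row 3, the difference $\Delta-(\kappa-c_1^2-c_2^2)$ equals $2(c_1-m)^2$ for $N=2$ and $(2c_1-3m)^2$ for $N=3$. So $\Delta<0$ implies (9).

Work over $\mathbb C$, and let $\mathcal Z$ be the Zariski closure of the image of $\Phi$. It is irreducible, with $\dim\mathcal Z\le2d^2+\kappa-c_1^2-c_2^2$. A solution $M\in\mathcal LP$ places $(I-E_1,I-E_2)$ in the closed set $\mathcal ZP$. It suffices to show that this cannot hold for all $(E_1,E_2)$.

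Suppose it does. The set $\mathcal ZP$ is invariant under left multiplication by invertible elements of $\mathcal L$, and such multiples of the pairs $(I-E_1,I-E_2)$ are dense in $\mathcal Z$. Hence $\mathcal Z\subseteq\mathcal ZP$. Both sets are irreducible of the same dimension, so they are equal.

Consider the linear space
$$\mathcal A=\{A:\ \mathcal Z+t(A,A)=\mathcal Z\text{ for all }t\in\mathbb C\}.$$
It contains $\mathcal L$. Since $\mathcal Z=\mathcal ZP$, it also contains $\mathcal LP$, and therefore all matrices supported on some off-diagonal block. It is invariant under conjugation by head permutations, because $\mathcal Z$ is. Thus $\mathcal A$ contains every matrix, and $\mathcal Z$ contains the variety (8). Comparing dimensions,
$$c_1^2+c_2^2-(c_1+c_2-d)_+^2\le\kappa .$$
If $c_1+c_2\le d$, this contradicts (9). Otherwise $r_1+r_2<d$, and the left side equals $d^2-2r_1r_2>d^2/2\ge\kappa$, again a contradiction. ∎

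### A.4 Real solutions at and above the threshold

We now work over $\mathbb R$ with the Euclidean topology. The nullity in (7) is unchanged by complexification, so Proposition A.4 still applies.

**Proposition A.6.** *If the pair is not subcritical, then $\Phi$ is not injective on any dense open subset $\Omega\subseteq\mathcal M$.*

*Proof.* If $\Delta>0$, choose a generic point of $\Omega$. By Proposition A.4 and the constant-rank theorem, its fiber contains a positive-dimensional manifold through it, which proves the claim.

This covers row 4. There $r_1\ge1$, and $\Delta$ equals $2r_1r_2>0$ when $r_1+r_2\le d$ and $d^2-c_1^2-c_2^2>0$ otherwise. It remains to treat $\Delta=0$ in rows 1–3.

*Rows 1 and 2.* We have $c_1^2+c_2^2=\kappa$, so $\dim\mathcal M=2d^2$. Also $c_j\le d/2$; in row 1 this follows from $\kappa\le d\max_im_i\le d^2/4$. For $C_j\in\mathrm{GL}(d)$, put
$$E_j=C_j\operatorname{diag}(0_{c_j},\,-I_{c_j},\,I_{d-2c_j})\,C_j^{-1}.$$
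Both $E_j$ and $E_j+I$ have rank $r_j$, and
$$\Phi(0,E_1,E_2)=\Phi(I,\,E_1+I,\,E_2+I).$$

By (7), injectivity of $d\Phi$ depends only on kernels and images. A generic element of $\Sigma_{r_j}$ has complementary kernel and image. Every complementary pair of these dimensions is realized by $E_j$ for some $C_j$, and by $E_j+I$ for some $C_j$. By Proposition A.4, injectivity at either of the two displayed points is therefore a nonempty Zariski-open condition on $(C_1,C_2)$.

Choose $(C_1,C_2)$ satisfying both conditions. Then $\Phi$ maps disjoint neighborhoods of the two points diffeomorphically onto the same open set. The parts of $\Omega$ in these neighborhoods have dense open images in that set, and the images intersect.

*Row 3.* Now $a>0$ and $c_2^2=\binom N2a^2$. This is impossible for $N=3$, since $\sqrt3$ is irrational. Thus $N=2$, and $r:=r_1=c_2$ satisfies $1\le r<m$. As $m\ge2$, admissibility implies that $\mathcal L$ consists of two arbitrary real $m\times m$ blocks.

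Let $p=(M,U_1,U_2,W_1,W_2,F)$, where $M\in\mathcal L$, $F\in\mathbb R^{d\times d}$, and $U_i\in\mathbb R^{m\times r}$, $W_i\in\mathbb R^{r\times m}$ have rank $r$. For $g\in\mathrm{GL}(r)$, put $D(g)=\operatorname{diag}(U_1gW_1,\,U_2g^{-1}W_2)$ and
$$y(p,g)=\left(M+D(g),\ \begin{bmatrix}U_1g\\U_2\end{bmatrix}\begin{bmatrix}W_1&g^{-1}W_2\end{bmatrix},\ F+D(g)\right).$$
Each component is $D(g)$ plus a matrix independent of $g$. Hence $\Phi(y(p,g))$ does not depend on $g$. Also, $y$ is a submersion into $\mathcal L\times\Sigma_r\times\mathbb R^{d\times d}$, so its restriction $y^{-1}(\mathcal M)\to\mathcal M$ is an open map.

Choose $p_0$ with $U_i=W_i^\top=\left[\begin{smallmatrix}I_r\\0\end{smallmatrix}\right]$ and with $F$ such that, after reordering coordinates,
$$F+D(g)=\begin{bmatrix}g-I&0\\I&g^{-1}+I\end{bmatrix}\oplus I_{d-2r}.$$
The lower-left block $I$ and the block $I_{d-2r}$ form an invertible submatrix of size $d-r$. Near $(p_0,\pm I)$, the condition $y(p,g)\in\mathcal M$ says that the Schur complement of this submatrix vanishes. At $p_0$ the complement is
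$$-(g-I)(g^{-1}+I)=g^{-1}-g .$$
It vanishes at $g=\pm I$, and its derivative in $g$ at both points is $-2$ times the identity.

By the implicit function theorem, $y^{-1}(\mathcal M)$ is, near these points, the union of two disjoint graphs $g=g_\pm(p)$ over a neighborhood of $p_0$. The maps $y_\pm(p)=y(p,g_\pm(p))$ are continuous and open, so both preimages of $\Omega$ are dense and open in that neighborhood. For $p$ in their intersection, $y_+(p)$ and $y_-(p)$ are distinct points of $\Omega$ with the same image under $\Phi$. ∎

### A.5 Proofs of the main results

*Proof of Theorem 3.1.* **Part 1.** Take $\theta$ regular, with $(E_Q,E_K)$ generic in the sense of Proposition A.4, and $(E_V,E_O)$ generic in the sense of Proposition A.4 and of Lemma A.5 for every $P\ne I$. The coordinates $E_T$ are given by rational submersions, so these conditions hold outside a proper real algebraic subset of $\Theta$.

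Let $\bar\theta$ be any equivalent parameter. By Lemma A.1, its adapted matrices are given by (1). By (3), $M-I$ and $M'-I$ satisfy (4) for their respective pairs. Lemma A.5, applied to $(V,O)$, gives $P=I$. Proposition A.4 then gives $M=M'=I$.

Thus $\bar B_T\bar A_T=B_TA_T$ for every $T$. This product has rank $r_T$, so $B_T$ and $\bar B_T$ are bases of its column space. Hence $\bar B_T=B_TG_T^{-1}$ for a unique $G_T$, and then $\bar A_T=G_TA_T$. The converse implication in (2) is immediate.

**Part 2.** Suppose $(Q,K)$ is not subcritical; the argument for $(V,O)$ is the same. Given a proper algebraic set $\mathcal E$, fix all other parameters so that the resulting slice is not contained in $\mathcal E$. In this slice, the points outside $\mathcal E$ with regular query and key factors form a dense open set. Their coordinates $(E_1,E_2)$ fill a dense open subset $\Omega_0\subseteq\Sigma_{r_1}\times\Sigma_{r_2}$.

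On the dense open part of $\mathcal M$ where $M$ is invertible, the map
$$\rho(M,E_1,E_2)=(M^{-1}E_1,\,M^{-1}E_2)$$
is continuous and open. So $\rho^{-1}(\Omega_0)$ is dense and open. By Proposition A.6, it contains distinct points $(M,E_1,E_2)$ and $(\bar M,\bar E_1,\bar E_2)$ with the same image $(F_1,F_2)$ under $\Phi$. Necessarily $M\ne\bar M$.

Lift their images under $\rho$ to parameters $\theta,\bar\theta\notin\mathcal E$ in the slice. Since
$$I-M^{-1}E_j=M^{-1}F_j,\qquad I-\bar M^{-1}\bar E_j=(M^{-1}\bar M)^{-1}M^{-1}F_j,$$
their query and key matrices are related by (1) with the nonidentity element $M^{-1}\bar M\in\mathcal L$. The two parameters are equivalent and have different adapted matrices.

**Part 3.** For $\bar\theta$ near a generic $\theta$, the matrices $M=Q^{-1}\bar Q$ and $M'=V^{-1}\bar V$ in Lemma A.1 are near $I$, so $P=I$. By Proposition A.4 and the constant-rank theorem, the solutions of (4) near $D=0$ form a manifold of dimension $\Delta_+$ for each pair. The two pairs vary independently. Passing from adapted matrices to full-rank factors adds $\sum_Tr_T^2$ dimensions. ∎

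*Proof of Proposition 3.2.* Let $\bar\theta$ be equivalent to $\theta$, and apply Lemma A.1. The first identity of (3), for $V$, gives $\operatorname{rank}(M'-I)\le2r_V<d_h$. If $P$ moved a head, $M'-I$ would have a diagonal block $-I_{d_h}$. Hence $P=I$.

For $T\in\{Q,V\}$, put $E=E_T=\gamma_TT^{-1}B_TA_T$ and $r=r_T$. Let $D=\operatorname{diag}(D_i)$ be $M-I$ or $M'-I$, respectively. Given $i$, choose $j,l$ so that $i,j,l$ are distinct. Since the block $E_{lj}$ has rank $r$, block row $l$ spans the row space of $E$. Row operations give
$$r\ge\operatorname{rank}\begin{bmatrix}E_{ii}+D_i&E_{ij}\\E_{li}&E_{lj}\end{bmatrix}=\operatorname{rank}\begin{bmatrix}D_i&0\\E_{li}&E_{lj}\end{bmatrix}\ge\operatorname{rank}D_i+r .$$
Thus every $D_i$ vanishes and $M=M'=I$. We conclude as in Part 1. ∎

*Proof of Corollary 4.1.* Since $n\ge4$, the inequalities say that every pair in every layer is subcritical. Suppose they hold. The LoRA parameters whose decoder lies in $\mathcal X$ form an algebraic set, which is proper because it omits $\theta=0$. Outside it, Konda's theorem applies to every equivalent LoRA parameter. The two decoders share an embedding of rank $d$, so the change of basis of the residual stream is the identity. Their attention weights are therefore related by (1) in each layer, and the argument of Part 1 applies layer by layer.

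If one inequality fails, apply the argument of Part 2 to that pair, with all other parameters of the decoder fixed. The two resulting parameters give the same function in that layer, and hence the same decoder function, but have different adapted matrices. ∎
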